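# POOLED $A^\star$MCTS: NEARLY INSTANCE-OPTIMAL SEARCH USING A NOISY VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained value network gives the same answer every time it is asked about a state, so a search algorithm cannot remove its errors by asking again. $A^\star$MCTS deals with this through a bonus that covers every error in the tree, and its polynomial guarantees require the noise to decay with depth. We propose *Pooled $A^\star$MCTS*, which combines the estimates along the path to each state. Its sample complexity is described, on every tree, by a percolation: keep a state of gap $\Delta$ and noise level $\sigma$ with probability $e^{-\Delta^2/2\sigma^2}$, and count the states still connected to the root. For sub-Gaussian noise this count bounds the cost of our algorithm from above. For Gaussian noise it bounds the cost of every correct algorithm from below. Both bounds hold up to a factor $1\pm\epsilon$ in the exponent and an overhead $D^{O(1/\epsilon)}$ in the depth $D$, and an overhead of this form is necessary. We apply them to the two reward models proposed for $A^\star$MCTS and find, in each, the exact noise threshold for polynomial search.

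## 1 INTRODUCTION

Tree search guided by a value network is central to modern game-playing agents (Silver et al., 2017). The network replaces random rollouts, and this changes the statistical problem. Rollouts can be repeated until their average is accurate, whereas the error of a network at a given state is permanent.

The $A^\star$MCTS paper (Anonymous, 2019) models these errors as independent random variables whose law depends on the depth. Its algorithm always expands the state with the largest estimate plus bonus, and its main theorem gives the expected number of network calls. At depth $d$ the bonus is about $\sqrt{2d\log K}$ standard deviations, where $K$ is the branching factor. Unless the noise decays, the bonus eventually hides every bounded gap. The paper gives no lower bound, so it leaves open whether this is a limit of the algorithm or of the problem.

We show that it is a limit of the algorithm. All states on the optimal path have the same value, so their estimates are independent measurements of one number. Along any other path the true values can only decrease. These two facts give a confidence bound that uses the evidence of a whole path almost as well as if the gaps were known.

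The resulting algorithm keeps the earlier guarantee and satisfies a second one, which can be exponentially smaller. We also prove a nearly matching lower bound on each individual tree. It applies even to algorithms that are designed for that tree and may query states in any order.

## 2 BACKGROUND AND RELATED WORK

Most theory for Monte Carlo Tree Search assumes that fresh samples are available (Kocsis & Szepesvári, 2006; Kaufmann & Koolen, 2017). Chen & Chen (2026) combine a deterministic oracle with one that can be resampled. Azarmehr et al. (2026) study search with rewinding when estimates are either resampled or adversarial. Orseau & Lelis (2021) bound search effort by the quality of a policy and a heuristic.

Permanent random errors appear in the analysis of $A^\star$ by Huyn et al. (1980) and in the work of Boczkowski et al. (2016) on trees with faulty pointers. Asai (2026) studies greedy best-first search with noisy heuristics. For the model considered here, we know of no earlier improvement on the bound of Anonymous (2019).

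The closest ideas come from sequential decoding and signal detection. The stack algorithm (Zigangirov, 1966; Jelinek, 1969) is a best-first search that ranks paths by accumulated likelihood. Jacobs & Berlekamp (1967) showed that bursts of noise force such decoders to do extra work, and we adapt their argument in Theorem 3(a). Arias-Castro et al. (2008) found the threshold $\sqrt{2\log 2}$ for detecting a path of raised mean in a fully observed binary tree. The threshold in Theorem 3 is the search counterpart of theirs. In these works the statistics of correct and incorrect paths are homogeneous across the tree. In our general theorems the optimal value and all the gaps are arbitrary and unknown.

We use three further classical ideas. Optimizing a statistic over monotone weights comes from order-restricted inference (Robertson et al., 1988). Hiding a better solution below an unexplored state is the argument behind the optimality of $A^\star$ (Dechter & Pearl, 1985). Weighting a second moment by a flow is the method of Lyons (1990) for percolation on trees.

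## 3 PRELIMINARIES AND SUMMARY OF CONTRIBUTIONS

We use the model of Anonymous (2019). The states form a complete $K$-ary tree of depth $D$ with root $s_0$, where $K,D\ge2$. An *instance* assigns a reward to each leaf, with a unique best leaf $l^*$ of reward $V^*$. The value $V_s$ is the largest reward below $s$. A call to the value network at $s$ returns $U_s=V_s+X_s$. The errors $X_s$ are independent, are drawn once, and vanish at the leaves. At depth $d$ they have the known law of a variable $X_d$.

We are given noise levels $\sigma_0\ge\dots\ge\sigma_{D-1}>0$, which may all be equal. The noise is *sub-Gaussian* if $\mathbb E e^{tX_d}\le e^{t^2\sigma_d^2/2}$ for all $t$, and *Gaussian* if $X_d\sim\mathcal N(0,\sigma_d^2)$.

| Notation | Meaning |
|---|---|
| $\mathcal I$ | Set of internal (non-leaf) states |
| $\lvert s\rvert$ | Depth of $s$ |
| $a\preceq s$ | $a$ equals $s$ or is an ancestor of $s$ |
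| $s\wedge s'$ | Deepest common ancestor |
| $\Delta_s$ | Gap $V^*-V_s$, nondecreasing along each path |
| $I_s$ | Path information $\sum_{a\preceq s}\Delta_a^2/(2\sigma_{\lvert a\rvert}^2)$ |
| $N$ | Number of network calls |

Table 1: Notation. Logarithms are natural.

An algorithm is *$\beta$-correct* if, on every instance, it halts with the right answer with probability at least $1-\beta$. The required answer may be either $V^*$ or $l^*$. Our algorithm returns both, and our lower bounds hold for either task.

$A^\star$MCTS uses bonuses with $\mathbb P(|X_d|>c_d)\le\beta/(DK^d)$. Theorem 1 of Anonymous (2019) counts its calls on an event of probability at least $1-\beta$ and obtains

$$KD+K\sum_{s\in\mathcal I:\,\Delta_s>0}\ \prod_{s_0\ne a\preceq s}\mathbb P\big(X_a\ge\Delta_a-c_{|a|}\big). \tag{1}$$

Our bounds use a different quantity. For $\kappa>0$, keep each $a\in\mathcal I$ independently with probability $\exp(-\kappa\Delta_a^2/2\sigma_{|a|}^2)$. Let $\mathcal C_\kappa$ be the set of $s\in\mathcal I$ such that every $a\preceq s$ is kept, and let $Z_\kappa=|\mathcal C_\kappa|$. Thus $\mathbb P(s\in\mathcal C_\kappa)=e^{-\kappa I_s}$.

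### 3.1 Main Contributions

- Section 4 presents Pooled $A^\star$MCTS. Theorem 1 bounds its cost both by (1) and in terms of $Z_{1-\epsilon}$.
- Section 5 bounds the cost of every correct algorithm from below in terms of $Z_{1+\epsilon}$ (Theorem 2). It also extends this bound to algorithms with a policy network.
- Section 6 evaluates the bounds in the constant gap and generative models. It shows that the overhead in Theorem 1 is necessary, and it corrects an earlier claim about the generative model.

## 4 FINDING $V^*$ EXACTLY BY POOLING ALONG PATHS

Let $s$ have depth $1\le d<D$, and let $s_1,\dots,s_d=s$ be its path below the root. Let $\mathcal W_d$ be the set of probability vectors $\alpha\in\mathbb R^d$ with $\alpha_1\sigma_1^2\le\dots\le\alpha_d\sigma_d^2$. The priority of $s$ is

$$B_s=\min\Bigg\{U_s+c_d,\ \ \min_{\alpha\in\mathcal W_d}\Bigg[\sum_{j=1}^d\alpha_jU_{s_j}+z\Big(\sum_{j=1}^d\alpha_j^2\sigma_j^2\Big)^{1/2}\Bigg]\Bigg\},\qquad z^2=12\log\frac{2D^2}{\beta}. \tag{2}$$

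Here $c_d$ is any number with $\mathbb P(X_d<-c_d)\le\beta/(2D)$. The bonuses of $A^\star$MCTS qualify. For a leaf we put $B_l=U_l$. The inner minimum is a convex program in $d$ variables and needs no further network calls.

**Algorithm 1** Pooled $A^\star$MCTS

```
Require: value network, noise levels, failure tolerance β
1: Q ← max-priority queue holding (s_0, +∞)
2: while the front of Q is not a leaf do
3:     remove the front state s
4:     for each child r of s do
5:         query U_r, compute B_r, and insert (r, B_r) into Q
6: return the front leaf and its value
```

The best weights for refuting a path are proportional to $\Delta_{s_j}/\sigma_j^2$. They are unknown, but they lie in $\mathcal W_d$ because gaps never decrease. The set $\mathcal W_d$ is small enough that covering all of it costs only $z=O(\sqrt{\log(D/\beta)})$. Moreover, the confidence bound has to be valid only on the optimal path.

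**Theorem 1.** *Let the noise be sub-Gaussian. For every instance there is an event $\mathcal E$ of probability at least $1-\beta$ on which Algorithm 1 returns $l^*$ and $V^*$, and for which the following hold.*

*(a) $\mathbb E[N\mathbb 1_{\mathcal E}]$ is at most the expression (1).*

*(b) For all $\epsilon\in(0,1)$ and $m\in[1,\infty]$,*

$$\mathbb E\big[\min(N,m)\mathbb 1_{\mathcal E}\big]\le A_\epsilon\,\mathbb E\min(Z_{1-\epsilon},m),\qquad A_\epsilon=K\,(2D^2/\beta)^{7/\epsilon}.$$

*For arbitrary noise laws, correctness and (a) hold if the second term of (2) is omitted.*

The algorithm does not depend on $\epsilon$ or $m$. Taking $m=\infty$ gives

$$\mathbb E[N\mathbb 1_{\mathcal E}]\le A_\epsilon\sum_{s\in\mathcal I}\ \prod_{a\preceq s}\exp\Big(-(1-\epsilon)\frac{\Delta_a^2}{2\sigma_{|a|}^2}\Big).$$

This has the form of (1) with the bonus removed from every factor. For Gaussian noise, a factor in (1) is at least $1/2$ until the gap reaches order $\sigma_d\sqrt{d\log K}$. Here every gap contributes.

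Finite $m$ gives tail bounds. If $M\ge1$ and $\mathbb P(Z_{1-\epsilon}>M)\le\beta/(2A_\epsilon)$, then Markov's inequality shows that the algorithm succeeds within $m=2A_\epsilon M/\beta$ calls with probability at least $1-2\beta$. Theorem 1 is proved in Appendix 8.2.

## 5 A LOWER BOUND FOR EVERY INSTANCE

We now allow any randomized algorithm, which may query any state at any time. An algorithm that never looks below $s$ must rule out a better leaf there from the estimates on the path to $s$ alone. The Kullback–Leibler divergence available for this test is $I_s$. The next theorem combines these constraints over all states.

**Theorem 2.** *Let the noise be Gaussian, fix $\epsilon\in(0,1]$, and consider any $\beta$-correct algorithm.*

*(a) If $\beta\le1/8$, then on every instance and for every $m\in[1,\infty]$,*

$$\mathbb E\min(N,m)\ge\frac{e^{-7/\epsilon}}{D}\,\mathbb E\min(Z_{1+\epsilon},m).$$

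*(b) Along any sequence of instances and numbers $M\ge1$ with $\mathbb P(Z_{1+\epsilon}\le M)\to0$, we have $\limsup\mathbb P(N\le M')\le2\beta$ whenever $M'=o(M/D)$.*

The proof is in Appendix 8.3. Multiplying all variances by $(1+\epsilon)/(1-\epsilon)$ turns $Z_{1+\epsilon}$ into the original $Z_{1-\epsilon}$. The two theorems therefore give the following comparison.

**Corollary 1.** *Let the noise be Gaussian and let $\epsilon\in(0,1)$. Let $N$ be the cost of Algorithm 1. Let $N'$ be the cost of any $1/8$-correct algorithm for the model in which all variances are multiplied by $(1+\epsilon)/(1-\epsilon)$. On every instance and for every $m\in[1,\infty]$,*

$$\mathbb E[\min(N,m)\mathbb 1_{\mathcal E}]\le K\,(D/\beta)^{O(1/\epsilon)}\,\mathbb E\min(N',m).$$

### 5.1 Adding a Policy Network

In Anonymous (2019), a policy call at a state returns the softmax of the numbers $U^\pi_r=V_r+X^\pi_r$ over its children $r$. Suppose that $X_r^\pi\sim\mathcal N(0,(\sigma^\pi_{|r|})^2)$ with $\sigma^\pi_d>0$ for $d<D$, and that all errors are independent.

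**Proposition 1.** *Theorem 2 holds for algorithms that use both networks, if $N$ counts calls to both and $\sigma_d^{-2}$ is replaced by $\sigma_d^{-2}+(1-1/K)(\sigma_d^\pi)^{-2}$ in the definition of $Z_{1+\epsilon}$.*

In the sense of Corollary 1, a policy network with $\sigma^\pi_d=\sigma_d$ is therefore worth no more than halving the variance of the value network.

## 6 MODELS

We apply the theorems to the two models of Anonymous (2019). The noise is Gaussian, $D\to\infty$, and all other parameters, including $\beta\le1/8$, are fixed. Probabilities include the randomness of the instance. We say that Algorithm 1 *uses* $M$ calls if $\mathbb E[N\mathbb 1_{\mathcal E}]\le M$. We say that $M$ calls are *necessary* if every $\beta$-correct algorithm has $\mathbb P(N\le M)\le2\beta+o(1)$. Proofs are in Appendices 8.4–8.6.

### 6.1 Constant Gap Model

One uniformly random leaf has reward $\eta>0$, and all others have reward $0$.

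**Theorem 3.** *Let $\sigma_d=\sigma$ for all $d<D$, and put $\nu=\eta^2/(2\sigma^2)$.*

*(a) If $\nu=(1+\rho)\log K$ with $\rho>0$, then Algorithm 1 uses $D^{O(1+1/\rho)}$ calls, and $D^{1/\rho-o(1)}$ calls are necessary.*

*(b) If $\nu<\log K$, then Algorithm 1 uses $e^{(\log K-\nu+o(1))D}$ calls, and $e^{(\log K-\nu-o(1))D}$ calls are necessary.*

Polynomial search is thus possible with no decay of the noise. Part (a) also shows that the overhead in Theorem 1 has the right form. For $\epsilon<1/2$ and $\rho=2\epsilon$, inequality (6) below gives $\mathbb EZ_{1-\epsilon}=O(D)$. Any algorithm satisfying a bound like Theorem 1(b) must therefore have $A_\epsilon\ge D^{1/(2\epsilon)-1-o(1)}$.

### 6.2 Generative Model

One child of each internal state inherits its parent's value. Each of the other $K-1$ children loses an independent amount that is uniform on $[0,\eta]$. Put $\lambda=(K-1)/\eta$.

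**Theorem 4.** *Let $\sigma_d=\sigma d^{-\gamma}$ for $d\ge1$, where $\gamma\ge0$.*

*(a) If $\gamma\ge1/2$, then Algorithm 1 uses $D^{O(1)}$ calls.*

*(b) If $\gamma<1/2$, then it uses $\exp(O(D^{(1-2\gamma)/3}))$ calls, and $\exp(\Omega(D^{(1-2\gamma)/3}))$ calls are necessary.*

*(c) If $\gamma=0$, then both bounds take the form*

$$\exp\Big(\big(\tfrac32+o(1)\big)(\pi\lambda\sigma)^{2/3}D^{1/3}\Big).$$

### 6.3 Comparison with $A^\star$MCTS

These improvements cannot be obtained from a better analysis of the earlier algorithm.

**Proposition 2.** *With probability $1-o(1)$, Algorithm 1 of Anonymous (2019) makes $\Omega(K^D)$ calls in the setting of Theorem 3, for every $\sigma>0$. In the setting of Theorem 4 with $\gamma<3/2$, it makes more than $D^C$ calls with probability $1-o(1)$, for every fixed $C$.*

Section 6.3 of that paper asserts a polynomial bound for all $\gamma>1$. Its calculation replaces a sum of uniform losses by its mean, which omits the many paths whose losses are all small. Proposition 2 shows that the assertion fails for $1<\gamma<3/2$. Theorem 4 restores a polynomial bound with the new algorithm and extends it to the full possible range $\gamma\ge1/2$.

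## 7 CONCLUSION

Pooling value estimates along paths gives a search algorithm that is nearly optimal on every instance, with a cost described by an independent percolation. The lower bounds are for Gaussian noise, and we have not optimized the degree of the polynomial overhead. It would be useful to reduce this degree, to treat correlated errors, and to test the pooled priority with trained networks.

## 8 APPENDIX

It suffices to prove Theorems 1(b) and 2(a) for finite $m$, by monotone convergence. We will twice use the inequality

$$\min(x,h)\ge x-\frac{x^2}{4h}\qquad(x\ge0,\ h>0). \tag{3}$$

### 8.1 Cuts and Flows

Fix $\kappa,m>0$ and $\tau\ge0$, and put $p_s=e^{-\kappa I_s}$. Let $T_a=\{s\in\mathcal I:a\preceq s\}$. A *cut* is a possibly empty antichain $\Pi\subseteq\mathcal I$. Write $\mathcal I_\Pi=\mathcal I\setminus\bigcup_{a\in\Pi}T_a$, and define

$$F_\tau=\min_\Pi\Big\{\sum_{s\in\mathcal I_\Pi}p_s+m\sum_{a\in\Pi}p_a\Big\},$$

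where the minimum is over cuts whose members all satisfy $I_a\ge\tau$.

**Lemma 1.** *There is a measure $\mu$ on $\mathcal I$ of total mass $F_\tau$ such that $\mu(s)\le p_s$ for all $s$, and $\mu(T_a)\le mp_a$ whenever $I_a\ge\tau$.*

*Proof.* Build a measure on each $T_a$ from the bottom up. Take the measures already built for the internal children of $a$, and add mass $p_a$ at $a$. If $I_a\ge\tau$ and the total exceeds $mp_a$, scale the measure down to total $mp_a$. Scaling down preserves all earlier constraints. The total mass obeys the same recursion as the minimum cost of a cut inside $T_a$, since such a cut is either $\{a\}$ (when allowed) or a union of cuts in the children's subtrees. □

**Lemma 2.** *(a) If a random set $S\subseteq\mathcal I$ is closed under taking ancestors and $\mathbb P(s\in S)\le Ap_s$ for all $s$, then $\mathbb E\min(|S|,m)\le AF_0$.*

*(b) $\mathbb E\min(Z_\kappa,m)\le F_0\le2D\,\mathbb E\min(Z_\kappa,m)$.*

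*Proof.* If $S$ misses $\Pi$, then $S\subseteq\mathcal I_\Pi$. Hence $\min(|S|,m)\le|S\cap\mathcal I_\Pi|+m|S\cap\Pi|$ for every cut. Taking expectations proves (a) and the first inequality in (b).

For the second, take $\mu$ from Lemma 1 with $\tau=0$, and let $W=\sum_{s\in\mathcal C_\kappa}\mu(s)/p_s$. Then $W\le Z_\kappa$, $\mathbb EW=F_0$, and

$$\mathbb EW^2=\sum_{s,s'}\frac{\mu(s)\mu(s')}{p_{s\wedge s'}}\le\sum_s\mu(s)\sum_{a\preceq s}\frac{\mu(T_a)}{p_a}\le DmF_0.$$

By (3), $D\,\mathbb E\min(Z_\kappa,m)\ge\mathbb E\min(W,Dm)\ge\frac34F_0$. □

### 8.2 Proof of Theorem 1

**Lemma 3.** *Let $X_1,\dots,X_d$ be independent and sub-Gaussian with levels $\sigma_1\ge\dots\ge\sigma_d$. With probability at least $1-2d\,e^{-z^2/12}$, every $\alpha\in\mathcal W_d$ satisfies*

$$-\sum_j\alpha_jX_j\le z\Big(\sum_j\alpha_j^2\sigma_j^2\Big)^{1/2}.$$

*Proof.* Put $w_j=\sigma_j^{-2}$ and $\theta_j=\alpha_j\sigma_j^2$. Reverse the indices, so that both $w$ and $\theta$ are nonincreasing. For $0\le k\le\log_2d$, let

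$$J_k=\{j\le d:2^k\le j<2^{k+1}\},\qquad v_k=\sum_{j\in J_k}w_j,\qquad \xi_k=v_k^{-1/2}\max_{i\in J_k}\Big(-\sum_{j=2^k}^iw_jX_j\Big)_+.$$

The $\xi_k$ are independent and do not depend on $\alpha$. Doob's inequality for exponentials of the partial sums gives $\mathbb P(\xi_k>x)\le e^{-x^2/2}$, so $\mathbb Ee^{\xi_k^2/4}\le2$. There are at most $1+\log_2d$ blocks. Markov's inequality therefore gives $\mathbb P(3\sum_k\xi_k^2>z^2)\le2d\,e^{-z^2/12}$.

Summation by parts within each block gives

$$-\sum_jw_j\theta_jX_j\le\sum_k\theta_{2^k}\sqrt{v_k}\,\xi_k.$$

For $k\ge1$ we have $v_k\le2v_{k-1}$, and hence $\theta_{2^k}^2v_k\le2\sum_{j\in J_{k-1}}w_j\theta_j^2$. The term with $k=0$ is $w_1\theta_1^2$. Thus $\sum_k\theta_{2^k}^2v_k\le3\sum_jw_j\theta_j^2=3\sum_j\alpha_j^2\sigma_j^2$. The Cauchy–Schwarz inequality finishes the proof. □

*Correctness.* Let $\mathcal E$ be the event that $B_s\ge V^*$ for every $s\preceq l^*$, where $B_{s_0}=+\infty$. All these states have value $V^*$. By Lemma 3 and the choice of $c_d$,

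$$\mathbb P(\mathcal E^c)\le\sum_{d=1}^{D-1}\Big(\frac\beta{2D}+2d\,e^{-z^2/12}\Big)\le\beta.$$

The queue always contains a state of the optimal path. On $\mathcal E$, its front therefore always has priority at least $V^*$. In particular, the returned leaf is $l^*$.

*Part (a).* Let $S$ be the set of expanded states if $\mathcal E$ occurs, and the empty set otherwise. Then $S$ is closed under taking ancestors, and $N\mathbb 1_{\mathcal E}=K|S|$. If $s\in S$, every non-root $a\preceq s$ satisfies $U_a+c_{|a|}\ge B_a\ge V^*$, so $X_a\ge\Delta_a-c_{|a|}$. Exactly $D$ internal states have gap zero. Summing over $s$ gives (1). If the pooled term is omitted, neither this argument nor the correctness argument needs Lemma 3.

*Part (b).* Let $s$ have depth $d$ and $I_s>0$, and put $r=\sqrt{2I_s}$. The probability vector proportional to $(\Delta_{s_j}/\sigma_j^2)_j$ lies in $\mathcal W_d$. Substituting it in (2), we see that $B_s\ge V^*$ implies

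$$\sum_{j=1}^d\frac{\Delta_{s_j}X_{s_j}}{\sigma_j^2}\ge r^2-zr.$$

The left side is sub-Gaussian with level $r$. Since $(r-z)_+^2\ge(1-\epsilon)r^2-z^2/\epsilon$,

$$\mathbb P(s\in S)\le e^{-(r-z)_+^2/2}\le(2D^2/\beta)^{6/\epsilon}e^{-(1-\epsilon)I_s}.$$

The final bound also holds when $I_s=0$. Both parts of Lemma 2, with $\kappa=1-\epsilon$, now give

$$\mathbb E[\min(N,m)\mathbb 1_{\mathcal E}]\le K\,\mathbb E\min(|S|,m)\le2DK(2D^2/\beta)^{6/\epsilon}\,\mathbb E\min(Z_{1-\epsilon},m).$$

The coefficient is at most $A_\epsilon$. □

### 8.3 Proofs of Theorem 2 and Proposition 1

Say that the algorithm *opens* $s\in\mathcal I$ if it queries a strict descendant of $s$. At most $DN$ states are opened.

Fix an instance, and let $\mathbb P$ be the joint law of all estimates and the algorithm's random seed. Define $\mathbb Q_s$ by raising the mean of $U_a$ to $V^*$ for each $a\preceq s$ and changing nothing else. This law need not come from an instance, but the algorithm can still be run on it. With $X_a=U_a-V_a$,

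$$\frac{d\mathbb Q_s}{d\mathbb P}=e^{L_s},\qquad L_s=\sum_{a\preceq s}\frac{\Delta_aX_a}{\sigma_{|a|}^2}-I_s.$$

**Lemma 4.** *Every $\beta$-correct algorithm satisfies $\mathbb Q_s(s\text{ is never opened})\le2\beta$.*

*Proof.* Choose distinct leaves $l_1,l_2$ below $s$, and let $\delta>0$. For $i=1,2$, form instance $i$ by resetting the reward of $l_i$ to $V^*+i\delta$. The two instances have different right answers.

Let $H$ be the event that $s$ is never opened. Let $H_i\subseteq H$ be the event that, in addition, the algorithm halts with the answer of instance $i$. These events depend only on the seed and the estimates outside the strict descendants of $s$. Under instance $i$, the law of these data converges in total variation to their law under $\mathbb Q_s$ as $\delta\to0$. Correctness gives $\mathbb Q_s(H\setminus H_i)\le\beta+o(1)$. Since $H_1$ and $H_2$ are disjoint, $H=(H\setminus H_1)\cup(H\setminus H_2)$. Let $\delta\to0$. □

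*A truncated mixture.* Take $\mu$ from Lemma 1 with $\kappa=1+\epsilon$, and write $F=F_\tau$. For $b>1$, define

$$G_s=\big\{L_a\le(1+\epsilon/2)I_a+\log b\ \text{ for all }a\preceq s\big\},\qquad Y_s=e^{L_s}\mathbb 1_{G_s},\qquad W=\sum_s\mu(s)Y_s.$$

Under $\mathbb Q_s$, the process $(L_a)_{a\preceq s}$ has independent Gaussian increments, with $L_a\sim\mathcal N(I_a,2I_a)$. Hence $\exp\{\frac\epsilon2(L_a-(1+\frac\epsilon2)I_a)\}$ is a martingale of mean one. Its maximal inequality gives $\mathbb EY_s=\mathbb Q_s(G_s)\ge1-b^{-\epsilon/2}$.

Let $R$ be the part of the sum $W$ that comes from states never opened. Every term $\mu(s)Y_s$ is at most $b$. Together with Lemma 4, this gives

$$\mathbb EW\ge(1-b^{-\epsilon/2})F,\qquad\mathbb ER\le2\beta F,\qquad0\le W-R\le bDN. \tag{4}$$

*The second moment.* Let $a=s\wedge s'$. Under $\mathbb P$, the factors $e^{L_s-L_a}$ and $e^{L_{s'}-L_a}$ have mean one and are independent of each other and of the path to $a$. Therefore

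$$\mathbb E[Y_sY_{s'}]\le\mathbb E[e^{2L_a}\mathbb 1_{G_a}]\le\min\big\{e^{2I_a},\,b\,e^{(1+\epsilon/2)I_a}\big\}.$$

Fix $s$ and sum over $s'$ with weights $\mu(s')$. The states with $I_{s\wedge s'}<\tau$ contribute at most $e^{2\tau}F$, and there are none if $\tau=0$. For an integer $k\ge0$, the states with $\tau+k\le I_{s\wedge s'}<\tau+k+1$ all lie in $T_u$, where $u$ is the first state on the path to $s$ with $I_u\ge\tau+k$. They contribute at most

$$m\,e^{-(1+\epsilon)(\tau+k)}\cdot b\,e^{(1+\epsilon/2)(\tau+k+1)}\le bm\,e^{3/2}e^{-\epsilon k/2}.$$

Since $e^{3/2}/(1-e^{-\epsilon/2})\le12/\epsilon$ for $\epsilon\le1$, we obtain

$$\mathbb EW^2\le\mathbb 1_{\{\tau>0\}}e^{2\tau}F^2+\frac{12bm}{\epsilon}F. \tag{5}$$

*Part (a).* Take $\tau=0$, $b=16^{1/\epsilon}$ and $h=12bm/\epsilon$. By (4) and (5), $\mathbb E(W-R)\ge F/2$ and $\mathbb E(W-R)^2\le hF$. Then (3) gives

$$\frac F4\le\mathbb E\min(W-R,h)\le\frac{12bD}{\epsilon}\,\mathbb E\min(N,m).$$

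The claim follows from Lemma 2(b) and the inequality $48\cdot16^{1/\epsilon}/\epsilon\le e^{7/\epsilon}$.

*Part (b).* Fix $\tau>0$, $b>1$ and $x>0$, and take $m=M/(2x)$. We first show that eventually $F>M/2$. Otherwise, along a subsequence, there is a cut with

$$\sum_{s\in\mathcal I_\Pi}p_s\le M/2,\qquad\sum_{a\in\Pi}p_a\le x,\qquad p_a\le e^{-\tau}\ \text{ for }a\in\Pi.$$

The event $|\mathcal C_\kappa\cap\mathcal I_\Pi|\le M$ has probability at least $1/2$. It is decreasing in the set of kept states, as is each event $a\notin\mathcal C_\kappa$. Decreasing events are positively correlated under a product measure (Harris, 1960). Hence

$$\mathbb P(Z_\kappa\le M)\ge\frac12\prod_{a\in\Pi}(1-p_a)\ge\frac12\exp\Big(-\frac{x}{1-e^{-\tau}}\Big),$$

which contradicts the hypothesis.

So eventually $m/F\le1/x$, and (4) and (5) give

$$\mathbb E(W/F-1)^2\le\omega^2:=e^{2\tau}-1+2b^{-\epsilon/2}+\frac{12b}{\epsilon x}.$$

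On the event $N\le M'$, (4) implies $1\le|W/F-1|+R/F+2bDM'/M$. Taking expectations gives $\limsup\mathbb P(N\le M')\le\omega+2\beta$. Let $x\to\infty$, then $b\to\infty$ and $\tau\to0$. □

Part (b) also applies to random instances. If $\mathbb P(Z_{1+\epsilon}\le M)\to0$ on average, then by Markov's inequality it tends to zero uniformly on a set of instances of probability $1-o(1)$. Apply (b) to a nearly worst sequence from these sets.

*Proof of Proposition 1.* A policy call is equivalent to observing the centered vector of the children's $U^\pi$ values. Say that a policy call at $u$ opens every $a\preceq u$. Let $\mathbb Q_s$ also raise the mean of $U^\pi_a$ to $V^*$ for each non-root $a\preceq s$. The proof of Lemma 4 is unchanged.

Raising $a$ shifts the centered vector at its parent by $\Delta_a(e_a-\mathbf 1/K)$, where $e_a$ is the coordinate vector of $a$. This shift has squared norm $(1-1/K)\Delta_a^2$. Along each path, the log-likelihood ratio therefore has the same form as before, with the modified $I_s$.

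The shifts for distinct siblings $a',a''$ have inner product $-\Delta_{a'}\Delta_{a''}/K\le0$. So for $a=s\wedge s'$, the variables $L_s-L_a$ and $L_{s'}-L_a$ are jointly Gaussian with nonpositive covariance, and they are independent of $(L_u)_{u\preceq a}$. The product of their exponentials has mean at most one. This is all that (5) requires, and the rest of the proof is the same. □

### 8.4 Constant Gap Model: Proof of Theorem 3

*Upper bounds.* A state at distance $j$ from the optimal path has $I_s=j\nu$. Hence

$$\mathbb EZ_\kappa\le D\sum_{j=0}^{D-1}(Ke^{-\kappa\nu})^j. \tag{6}$$

For (a), apply Theorem 1 with $\epsilon=\rho/(2+2\rho)$, for which $\mathbb EZ_{1-\epsilon}=O(D)$. For (b), apply it with an arbitrarily small fixed $\epsilon$.

*Lower bound in (b).* Choose $\kappa\in(1,2]$ with $g=Ke^{-\kappa\nu}>1$. At each depth $1,\dots,\lfloor\sqrt D\rfloor$, select one sibling of the optimal state. Each selected state is kept with a fixed positive probability. It then starts an independent branching process with binomial offspring of mean $g$.

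Generation $n=D-1-\lfloor\sqrt D\rfloor$ of this process has mean $g^n$ and second moment $O(g^{2n})$. By the Paley–Zygmund inequality, it exceeds $g^n/2$ with probability bounded away from zero. Thus $\mathbb P(Z_\kappa\le g^n/2)\to0$. Apply Theorem 2(b) and let $\kappa\downarrow1$.

*Lower bound in (a).* Fix $0<c<1/\rho$, and choose $y<1$ with $y(1+1/\rho)>1+c$. Put $M=D^c$ and $n=\lceil y\nu\log D/(\rho\log K)^2\rceil$. Divide the depths $1,\dots,D-1$ into blocks of $n$ consecutive depths, discarding any remainder.

For a path segment spanning one block, let $\Lambda=\sum_a(\eta U_a/\sigma^2-\nu)$, summed over its states. Call the segment *bad* if $\Lambda\le n\nu-2\sqrt{yn\nu\log D}$. By the choice of $n$, a bad segment satisfies

$$K^{-n}e^\Lambda\le\exp\big(n\rho\log K-2\sqrt{yn\nu\log D}\big)=O\big(D^{-y(1+1/\rho)}\big).$$

On the optimal path $\Lambda\sim\mathcal N(n\nu,2n\nu)$, so its segments are bad independently with probability $D^{-y+o(1)}$. There are $\Theta(D/\log D)$ of them. With probability $1-o(1)$, at least one is bad.

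Fix a block, and condition on the optimal state $u$ just above it. Let $\mathbb P_0$ be the law under which the states $a\preceq u$ have mean $\eta$ and all other states have mean $0$. There are $K^n$ descendants $s$ of $u$ at the last depth of the block. For each, let $H_s$ be the event that the segment ending at $s$ is bad and that $s$ is opened within $M$ calls.

The event $H_s$ is determined by the seed and the estimates outside the strict descendants of $s$. Given $s\preceq l^*$, these data have density $e^\Lambda$ with respect to $\mathbb P_0$. At most $M$ states of one depth are opened within $M$ calls. So the probability that $H_s$ holds for the optimal $s$ is

$$K^{-n}\sum_s\mathbb E_0[e^\Lambda\mathbb 1_{H_s}]=O\big(MD^{-y(1+1/\rho)}\big)=o(1/D).$$

Opening the parent of $l^*$ opens all its ancestors. A union bound over the blocks therefore shows that this parent is opened within $M$ calls with probability $o(1)$. But $\mathbb Q_s=\mathbb P$ on the optimal path, so Lemma 4 shows that it is opened at some time with probability at least $1-2\beta$. Hence $\mathbb P(N\le M)\le2\beta+o(1)$. □

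### 8.5 Generative Model: Proof of Theorem 4

The losses of the children of a state have mean counting measure $\delta_0+\lambda\mathbb 1_{[0,\eta]}(y)\,dy$, independently from state to state. Cluster sizes do not depend on the order of the children, so we may take the inheriting child to be the first.

*Upper bounds in (a) and (b).* Put $\Sigma=\sum_{j=1}^{D-1}\sigma_j^2$. We claim that

$$\mathbb EZ_\kappa\le D\exp\Big(\tfrac92(\lambda^2\Sigma/\kappa)^{1/3}\Big). \tag{7}$$

Fix $1\le d<D$ and $g>0$. Define $\Gamma_j=g\,d^{1/3}(d-j+1)^{2/3}$ for $1\le j\le d+1$, and $g_j=\Gamma_j-\Gamma_{j+1}$ for $j\le d$. Then $\sum_{j\le d}1/\Gamma_j\le3/g$ and $g_j^2\le g^2(d/(d-j+1))^{2/3}$. The last bound increases with $j$ and has average at most $3g^2$, while $\sigma_j$ is nonincreasing. Chebyshev's sum inequality gives $\sum_jg_j^2\sigma_j^2\le3g^2\Sigma$.

For a state $s$ of depth $d$ with successive losses $y_1,\dots,y_d$,

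$$\kappa I_s\ge\sum_j\Big(g_j\Delta_{s_j}-\frac{g_j^2\sigma_j^2}{2\kappa}\Big)\ge\sum_j\Gamma_jy_j-\frac{3g^2\Sigma}{2\kappa}.$$

It follows that

$$\mathbb E\sum_{|s|=d}e^{-\kappa I_s}\le e^{3g^2\Sigma/(2\kappa)}\prod_{j=1}^d\Big(1+\frac\lambda{\Gamma_j}\Big)\le\exp\Big(\frac{3g^2\Sigma}{2\kappa}+\frac{3\lambda}g\Big).$$

Taking $g=(\kappa\lambda/\Sigma)^{1/3}$ and summing over depths proves (7). We have $\Sigma=O(\log D)$ for $\gamma\ge1/2$, and $\Sigma=O(D^{1-2\gamma})$ for $\gamma<1/2$. Theorem 1 with $\epsilon=1/2$ gives both upper bounds.

The lower bounds need two lemmas.

**Lemma 5.** *Fix $\zeta\in(0,1/2)$ and $C>0$. There is a constant $k$ such that, with probability $1-o(1)$, at least $D^C$ states of depth $k\lceil D^{1-\zeta}\rceil$ have gap at most $kD^{-1+2\zeta}$.*

*Proof.* Let $n=\lceil D^{1-\zeta}\rceil$ and $y=D^{-1+2\zeta}$. Call a descendant at distance $n$ an *offspring* if the connecting path has exactly one nonzero loss, and that loss is at most $y$. For large $D$, this defines a branching process with offspring law $\mathrm{Bin}((K-1)n,y/\eta)$, whose mean is at least $\lambda D^\zeta$. By Chebyshev's inequality, with probability $1-o(1)$ each of the first $k$ generations is at least $\lambda D^\zeta/2$ times as large as the previous one. Take an integer $k>C/\zeta$. □

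**Lemma 6.** *Fix $\gamma<1/2$ and $\kappa,\epsilon>0$. Put $\kappa'=(1+\epsilon)\kappa$ and $\bar\sigma=\sigma D^{-\gamma}$. Let $\bar Z_n$ be the cluster size on depths $0,\dots,n$ of the generative model with parameter $\kappa'$ and constant noise level $\bar\sigma$. Then for some $n=(1-o(1))D$,*

$$\mathbb P\big(Z_\kappa\ge\tfrac14\mathbb E\bar Z_n\big)\to1.$$

*Proof.* We first bound the second moment of $\bar Z_n$ for $n<D$. Condition on the losses along the path to a state $s$ and on $s$ belonging to the cluster. The cluster consists of this path and parts of at most $KD$ subtrees attached to it. Each part has conditional mean at most $\mathbb E\bar Z_n$, because a larger starting gap and a smaller height can only shrink a cluster. Summing over $s$ gives

$$\mathbb E\bar Z_n^2\le(K+1)D\,(\mathbb E\bar Z_n)^2. \tag{8}$$

Apply Lemma 5 with $C=2$ and $4\zeta<1-2\gamma$. Let $h=o(D)$ be the depth and $x$ the gap bound that it provides, and put $n=D-1-h$. Then $Dx^2/\bar\sigma^2\to0$. Since $\sigma_d\ge\bar\sigma$, each of the states from Lemma 5 lies in $\mathcal C_\kappa$ with conditional probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least $D^2/2$ of them do.

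Condition on the tree and the percolation down to depth $h$, and let $u$ be one of these states. A descendant of $u$ has gap $\Delta_u+\Delta'$, where $\Delta'$ is its gap in an independent copy of the model. We have

$$(\Delta_u+\Delta')^2\le(1+\epsilon)\Delta'^2+(1+1/\epsilon)x^2.$$

The descendant is therefore kept with probability at least $e^{-o(1/D)}\exp(-\kappa'\Delta'^2/2\bar\sigma^2)$, uniformly.

Consider the cluster below $u$ with these smaller probabilities. For large $D$, its size has mean at least $\frac12\mathbb E\bar Z_n$ and second moment at most $\mathbb E\bar Z_n^2$. By (8) and the Paley–Zygmund inequality, it reaches $\frac14\mathbb E\bar Z_n$ with probability at least $1/(16(K+1)D)$. There are at least $D^2/2$ independent trials, so one succeeds with probability $1-o(1)$. □

*Lower bound in (b).* Let $y\le\eta$. The expected number of states of depth $n$ with exactly $k$ nonzero losses and gap at most $y$ is

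$$\binom nk\frac{(\lambda y)^k}{k!}\ge\Big(\frac{n\lambda y}{k^2}\Big)^k.$$

Choose

$$k=\Big\lfloor\Big(\frac{2n\lambda^2\bar\sigma^2}{\kappa'e^4}\Big)^{1/3}\Big\rfloor=\Theta\big(D^{(1-2\gamma)/3}\big),\qquad y=\frac{e^2k^2}{n\lambda}=o(1).$$

The expected number of such states is then at least $e^{2k}$. Each belongs to the cluster counted by $\bar Z_n$ with probability at least $\exp(-\kappa'ny^2/2\bar\sigma^2)\ge e^{-k}$. Hence $\mathbb E\bar Z_n\ge e^k$. Lemma 6 and Theorem 2(b) give the claim.

*Part (c).* Put $q=\kappa/(2\sigma^2)$, and let $a_d=\mathbb E\sum_{|s|=d}e^{-\kappa I_s}$ in the infinite generative tree. Describe a path by its distinct positive gaps $x_1<\dots<x_k$, the number $n_0\ge0$ of its non-root states of gap zero, and the number $n_i\ge1$ of its states of gap $x_i$. Summing over $n_0,\dots,n_k$ gives, for $u>0$,

$$\sum_{d\ge0}a_de^{-ud}=\frac1{1-e^{-u}}\sum_{k\ge0}\lambda^k\int\prod_{i=1}^k\frac{dx_i}{e^{u+qx_i^2}-1},$$

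where the integral is over $0<x_i-x_{i-1}\le\eta$ with $x_0=0$. This region contains all increasing sequences in $(0,\eta]$ and is contained in the set of increasing sequences in $(0,\infty)$. The logarithm of the sum over $k$ therefore lies between

$$\lambda\int_0^\eta\frac{dx}{e^{u+qx^2}-1}\qquad\text{and}\qquad\lambda\int_0^\infty\frac{dx}{e^{u+qx^2}-1}.$$

Substitute $x=\sqrt u\,t$ and apply dominated convergence. As $u\downarrow0$, both expressions are asymptotic to $c\,u^{-1/2}$, where

$$c=\lambda\int_0^\infty\frac{dt}{1+qt^2}=\frac{\pi\lambda\sigma}{\sqrt{2\kappa}}.$$

We use the following case of Kohlbecker's Tauberian theorem (Bingham et al., 1987, Theorem 4.12.1). If $a_d\ge0$, $c>0$ and $\log\sum_da_de^{-ud}\sim c\,u^{-1/2}$ as $u\downarrow0$, then $\log\sum_{d\le n}a_d\sim3(c/2)^{2/3}n^{1/3}$ as $n\to\infty$. Thus, for every fixed $\kappa>0$,

$$\log\mathbb EZ_\kappa\sim\tfrac32\,\kappa^{-1/3}(\pi\lambda\sigma)^{2/3}D^{1/3}.$$

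For the upper bound, use this with $\kappa=1-\epsilon$ in Theorem 1. For the lower bound, apply Lemma 6 with $\kappa=1+\epsilon$, evaluate $\mathbb E\bar Z_n$ by the same formula with parameter $(1+\epsilon)^2$, and apply Theorem 2(b). Let $\epsilon\downarrow0$ in both. □

### 8.6 Proof of Proposition 2

For Gaussian noise and large $D$, the requirement $\mathbb P(|X_d|>c_d)\le\beta/(DK^d)$ forces $c_d\ge c\,\sigma_d\sqrt{d+\log D}$, with an absolute constant $c>0$. Let $x=\frac12\min_{1\le d<D}c_d$, and let $s$ be an internal state with $\Delta_s\le x$.

A non-root state $a\preceq s$ can have $U_a+c_{|a|}\le V^*$ only if $X_a\le-c_{|a|}/2$. The probability that this happens anywhere on the path is at most

$$\sum_{d\ge1}e^{-c^2(d+\log D)/8}=o(1).$$

Otherwise every non-root state on the path has priority above $V^*$. Leaves have priority at most $V^*$, so $A^\star$MCTS expands $s$ before it stops. By Markov's inequality, with probability $1-o(1)$ it expands at least half of the internal states of gap at most $x$.

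In the setting of Theorem 3 we have $x\to\infty$, so eventually every internal state qualifies. In the setting of Theorem 4 we have $x=\Omega(\min\{1,D^{1/2-\gamma}\})$. If $\gamma<3/2$, we can choose $\zeta\in(0,1/2)$ with $D^{-1+2\zeta}=o(x)$. Lemma 5 then supplies at least $D^{C+1}$ qualifying states with probability $1-o(1)$. □
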